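# How Many Layers of a Search Tree Are Free? Fixed-Instance Sample Complexity for Continuous Action Planning

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider planning with a simulator over a fixed horizon $H\ge2$, with actions in $[0,1]^d$, finite-variance rewards, and $Q^\star(s,\cdot)$ $\beta$-Hölder with known parameters. Exhaustive search finds an $\varepsilon$-optimal root action with $\tilde O(\varepsilon^{-(2+Hd/\beta)})$ calls. We ask how much of this cost one MDP can impose at *every* small accuracy. Write the largest such exponent as $2+(H-F)d/\beta$, so that $F$ counts the layers that are free along some sequence of accuracies.

We show that $F$ is governed by the randomness of the transitions. For unrestricted transitions, $F=1$ exactly. With at most $B\ge2$ successors per action, $F=\log_BH+O(1)$. If only the first transition is random and it has at most $m$ outcomes, then $F\sim H\ln m/m$ as $m\to\infty$ with $H\ge m^2$. For deterministic transitions, $\lfloor H/2\rfloor\le F\le3H/4+1$. In particular, the recently claimed rate $\tilde O(\varepsilon^{-(2+d/\beta)})$ fails for every planner, at all small accuracies, on some four-step MDP whose transitions are fair coin flips.

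## 1 Introduction

A planner with continuous actions must decide how finely to search each layer of its tree. The paper *Dimension-Adaptive MCTS* (henceforth DA-MCTS) refines a net of actions at every node and assumes only that $Q^\star$ is Hölder in the action. Its Theorem 4 states the sample complexity $\tilde O(\varepsilon^{-(2+D)})$, where $D=d/\beta$. Its Remark 1 argues optimality from the minimax lower bound for continuum-armed bandits.

A minimax lower bound chooses a new hard problem for each $\varepsilon$. A user of an anytime planner has one problem and a growing budget. The minimax bound leaves open whether much better rates hold on each fixed problem at most accuracies.

Settling this requires a different kind of lower bound, because a place to hide a good action cannot be reused freely. Once a planner has found a narrow peak, every later improvement lies on that peak. Chance nodes change the picture. They create several subproblems that all contribute to the value, and these can take turns being hard.

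We quantify this effect through the number $F$ of free layers (Definition 1). Our contributions are:

1. **A lower bound valid at all small accuracies**, for any branching profile (Theorem 1). It assigns accuracy scales to chance outcomes by residue classes.
2. **A planner that skips the top layers.** It uses a capped random net of closed-loop policies and succeeds on an explicit fraction of the dyadic accuracies of every MDP in the class (Theorem 2).
3. **A planner for two-stage problems**, which exploits the fact that a deterministic tree cannot be nearly worst-case at two suitably separated accuracies (Theorem 3).

Together these give Table 1. The accuracies at which the upper bounds hold depend on the MDP, and the planners do not certify their output.

Table 1: Free layers at horizon $H\ge2$ (Theorem 4).

| Transitions | Free layers $F$ |
|---|---|
| Unrestricted | exactly $1$ |
| At most $B\ge2$ successors | between $\log_BH-2$ and $\log_BH+4$ |
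| At most $m$ successors at the root, then deterministic | $(1+o(1))H\ln m/m$, as $m\to\infty$ with $H\ge m^2$ |
| Deterministic | between $\lfloor H/2\rfloor$ and $3H/4+1$ |

## 2 Related Work

### 2.1 Planning with a Simulator

Sparse sampling (Kearns et al., 2002) has a cost independent of the state space. Buşoniu and Munos (2012) search over finite-depth closed-loop policies, as we do. Grill et al. (2016) give instance-dependent upper bounds for finitely many actions, treating finite and infinite branching separately. Mao et al. (2020), Dam (2025) and DA-MCTS analyze tree search with continuous actions. We know of no earlier matching bounds on the cost that one continuous-action MDP can impose at all accuracies.

### 2.2 Lower Bounds for Continuous Actions

Minimax bounds hide a bump whose size depends on the budget (Bubeck et al., 2011; Locatelli and Carpentier, 2018; Haußmann et al., 2026). The local minimax bounds of Wang et al. (2018) also use budget-dependent perturbations. Bachoc et al. (2021) and Zhao (2026) characterize the instance-dependent cost of *certified* optimization, where even a constant function is hard.

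The closest construction to ours is the nested family of bumps of Kleinberg (2004), which makes one bandit hard at infinitely many times. We borrow the nesting and interleave its scales across a scenario tree. The interleaving resembles cyclic search on several rays (Baeza-Yates et al., 1993).

### 2.3 Subsampling and Multilevel Estimation

Elimination among randomly drawn arms is standard (Carpentier and Valko, 2015; Li et al., 2018), as is its analysis without certificates (Katz-Samuels and Jamieson, 2020; Zhao et al., 2023). DA-MCTS proposes capped random nets as a practical device. Our evaluation routine is multilevel Monte Carlo (Giles, 2008), applied recursively in the manner of Syed and Wang (2023) and Beck et al. (2025). We count good accuracies by the argument of Pliss (1972).

## 3 Setting

An MDP $\mathcal M$ has disjoint layers of states $\mathcal S_0=\{s_0\},\mathcal S_1,\dots,\mathcal S_H$, actions $\mathcal A=[0,1]^d$, and discount $\gamma\in(0,1]$. The layers are standard Borel spaces and $H\ge2$. A *call* at $(s,a)\in\mathcal S_i\times\mathcal A$ returns a fresh reward $R$ and successor $s'\in\mathcal S_{i+1}$. Rewards have mean in $[0,1]$ and variance at most $\sigma^2$, where $\sigma\ge1/2$. We set $V^\star=0$ on $\mathcal S_H$ and

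$$Q^\star(s,a)=\mathbb E[R+\gamma V^\star(s')],\qquad V^\star(s)=\max_aQ^\star(s,a).$$

An action is *$u$-optimal* at $s$ if $Q^\star(s,a)\ge V^\star(s)-u$.

**Assumption 1** (Hölder continuity). *For known $L>0$ and $\beta\in(0,1]$, and all $s,a,a'$,*
$$|Q^\star(s,a)-Q^\star(s,a')|\le L\|a-a'\|_2^\beta .$$

Put $D=d/\beta\ge1$ and $\rho_i=2+(H-i)D$. Constants $c,C$ may depend on all fixed parameters, but not on the MDP, the accuracy or the confidence. The notation $\tilde O$ hides such constants and powers of the logarithm of the inverse accuracy.

For $u\in(0,1]$, we can split $\mathcal A$ into at most $Cu^{-D}$ congruent cubes, the *$u$-cells*, on which every $Q^\star(s,\cdot)$ varies by at most $u$. Their centers form the *$u$-net*. One cell contains a maximizer, so

$$\mathbb P(\text{a uniform action is }u\text{-optimal at }s)\ge cu^D.\tag{1}$$

### 3.1 The Persistent Exponent

A *planner* is a sequence of randomized procedures. The $n$-th makes at most $n$ calls and returns a root action $\hat a_n$. Our planners call only $s_0$ and states they have seen, and they can recognize a repeated state. Our lower bound allows calls anywhere.

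Let $N_{\mathcal M}(\varepsilon,\delta)$ be the least $n$ such that, for every $n'\ge n$, the action $\hat a_{n'}$ is $\varepsilon$-optimal with probability at least $1-\delta$.

**Definition 1** (Free layers). *The persistent exponent of a class $\mathfrak C$ of MDPs is*

$$\kappa(\mathfrak C)=\inf_{\text{planners}}\ \sup_{\mathcal M\in\mathfrak C}\ \liminf_{\varepsilon\to0}\frac{\log N_{\mathcal M}(\varepsilon,1/4)}{\log(1/\varepsilon)}.$$

*The number of free layers $F(\mathfrak C)$ is defined by $\kappa(\mathfrak C)=2+(H-F(\mathfrak C))D$.*

### 3.2 Transition Classes

All classes consist of MDPs as above that satisfy Assumption 1.

- In $\mathfrak M_B$, each state–action pair has at most $B$ successors. Thus $\mathfrak M_1$ is deterministic, and $\mathfrak M_\infty$ is unrestricted.
- In the two-stage class $\mathfrak T_m$, each root action has at most $m$ successors and all later transitions are deterministic.

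Let $\nu_h=1+B+\dots+B^{h-1}$. For $B=\infty$ this means $\nu_1=1$ and $\nu_h=\infty$ for $h\ge2$.

## 4 Capped Random Policy Search

### 4.1 Algorithm Overview

The planner merges the top $h$ layers into a single decision. A *prefix policy* $\pi$ assigns an action to each state of $\mathcal S_0,\dots,\mathcal S_{h-1}$. Its value and gap are

$$f(\pi)=\mathbb E_\pi\Big[\sum_{i<h}\gamma^iR_i+\gamma^hV^\star(s_h)\Big],\qquad\Delta(\pi)=V^\star(s_0)-f(\pi)\in[0,H].$$

Since $f(\pi)\le Q^\star(s_0,\pi(s_0))$, the action $\pi(s_0)$ is $\Delta(\pi)$-optimal.

A *random* prefix policy uses an independent uniform action at each state. In $\mathfrak M_B$ it can reach at most $\nu_h$ states in these layers, so it is a finite random object. The planner draws each action on the first visit and stores it, which has the same law as drawing the policy in advance.

### 4.2 Evaluating a Policy

**Lemma 1** (Evaluation). *Suppose a random pair $(Y,S)$ can be sampled with at most $H$ calls, where $S\in\mathcal S_i$ and $\mathbb EY^2\le H^2(1+\sigma^2)$. Let $g\in[0,1]$. Then $\mathbb E[Y+gV^\star(S)]$ can be estimated to within $\varepsilon$, with probability at least $1-\delta$, using at most $\tilde O(\varepsilon^{-\rho_i})\log(2/\delta)$ calls.*

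Evaluating a prefix policy therefore has exponent $\rho_h$. Evaluating every action of a root net has exponent $\rho_1+D=2+HD$, which is our exhaustive benchmark.

### 4.3 Complete Algorithm

Put $\varepsilon_j=H2^{-j}$ and

$$K_{t,j}=\big\lceil2^{\rho_h(t-j+3)}\ln(2(t+1)/\delta)\big\rceil.$$

These caps shrink at the rate at which evaluations become more expensive.

**Algorithm 1** (budget $n$, depth $h$, confidence $\delta$). Let $T\ge1$ be the largest integer for which the following steps are guaranteed to use at most $n$ calls. If there is none, return any action.

1. For each $t=1,\dots,T$, perform *run $t$*:
   - Draw an ordered list of $K_{t,0}$ independent random prefix policies.
   - For $j=1,\dots,t$, estimate $f$ for every listed policy to within $\varepsilon_j$, with failure probability $\delta/(4tK_{t,j-1})$ each. Discard policies whose estimate is more than $3\varepsilon_j$ below the largest. Of those left, keep at most the first $K_{t,j}$.
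   - Let $\pi^{(t)}$ be the first remaining policy.
2. Estimate each $f(\pi^{(t)})$ to within $\varepsilon_T$, with failure probability $\delta/(4T)$ each.
3. Return the root action of the policy with the largest estimate.

## 5 Theoretical Analysis

All proofs are in the appendix.

### 5.1 A Lower Bound at Every Accuracy

**Theorem 1** (Interleaved scales). *Fix integers $B_0,\dots,B_{H-2}\ge1$ and $q\in(0,1)$. Put $W_0=1$, $W_{i+1}=W_iB_i$, and*

$$\xi=2+D\sum_{i=0}^{H-1}\big(1-q^{W_i}\big).$$

*There is a random MDP $\mathcal M$ satisfying Assumption 1, with rewards in $\{0,1\}$, at most $B_i$ successors per action in layer $i\le H-2$, and a single terminal state, that has the following property. For every planner and every $\delta\in(0,1)$, almost surely*

$$\liminf_{\varepsilon\to0}\frac{\log N_{\mathcal M}(\varepsilon,\delta)}{\log(1/\varepsilon)}\ge q\,\xi,\qquad\limsup_{\varepsilon\to0}\frac{\log N_{\mathcal M}(\varepsilon,\delta)}{\log(1/\varepsilon)}\ge\xi .$$

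*Signpost.* The factor $q$ pays for the accuracies between two hard scales. The term $q^{W_i}$ pays for reusing a hiding place in layer $i$, which happens once every $W_i$ scales. As $q\to0$, we have $\xi\to2+HD$. So in none of our classes can the benchmark exponent be improved at all accuracies.

### 5.2 Upper Bounds

**Theorem 2** (Free top layers). *Let $1\le B\le\infty$ and $1\le h\le H$ satisfy $D\nu_h<\rho_h$. For every $\mathcal M\in\mathfrak M_B$ there is a set $\mathcal T$ of positive integers with*

$$|\mathcal T\cap[1,T]|\ge\Big(1-\frac{D\nu_h}{\rho_h}\Big)T-C\qquad\text{for all }T,$$

*such that Algorithm 1 satisfies*

$$N_{\mathcal M}(8\varepsilon_t,\delta)\le Ct^C\,2^{\rho_ht}\log^2(2/\delta)\qquad\text{for all }t\in\mathcal T.$$

*In particular, $F(\mathfrak M_B)\ge h$.*

For two-stage problems, counting the decisions of a prefix policy would free only about $H/m$ layers. A different planner gains a further factor of $\ln m$.

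**Theorem 3** (Two-stage problems). *Let $\eta\in(0,1/3]$ and $\lambda=(1-\eta)/(1-2\eta)$. If $\lambda^m\le(1-\eta)/\eta$, then*

$$F(\mathfrak T_m)\ge\eta(H-1)-2-1/\eta .$$

### 5.3 The Number of Free Layers

**Theorem 4** (Main result). *Let $H\ge2$ and $\Lambda=H+2/D$.*

1. *For $2\le B<\infty$, let $h^\star$ be the largest $h$ with $h+\nu_h<\Lambda$. Then*
$$h^\star\le F(\mathfrak M_B)\le h^\star+\tfrac52,$$
*and hence $\log_BH-2\le F(\mathfrak M_B)\le\log_BH+4$. If $u=\Lambda/B^{h^\star}\le1/2$, the term $\tfrac52$ can be replaced by $u(2+\ln(1/u))$.*
2. *$F(\mathfrak M_\infty)=1$, that is, $\kappa(\mathfrak M_\infty)=2+(H-1)d/\beta$.*
3. *$F(\mathfrak T_m)=(1+o(1))H\ln m/m$ as $m\to\infty$, uniformly in $H\ge m^2$, $d$ and $\beta$.*
4. *$\lfloor H/2\rfloor\le F(\mathfrak M_1)\le3H/4+1$.*

**Remark 1** (The rate stated in DA-MCTS). Take $H=4$, $B_i=2$ and $q=4/5$ in Theorem 1. Then $q\xi>1.6+1.58D>2+D$. Making the terminal state absorbing with zero reward gives a discounted MDP satisfying the assumptions of DA-MCTS, and one simulation contains at most four informative calls. So no planner has the rate in Theorem 4 of that paper, even with constants depending on the MDP. The exponent $2+D$ does have an exact meaning at depth two, where it equals $\kappa(\mathfrak M_\infty)$.

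**Remark 2** (Most accuracies). Let $2\le B<\infty$ and $1\le j<h^\star$. Since $\nu_{h^\star-j}\le B^{-j}\nu_{h^\star}$, Theorem 2 frees $h^\star-j$ layers on a set of dyadic accuracies of lower density at least $1-B^{-j}$. For example, $\log_BH-O(1)$ layers are free at 99% of the dyadic accuracies.

## 6 Conclusion and Future Work

The branching of the transitions does not affect the exponent at the worst accuracies, but it controls how much of that exponent one MDP can sustain. We determined the sustainable exponent exactly for unrestricted transitions, within $5/2$ layers for finite branching $B\ge2$, and to first order in $F$ for long two-stage problems with many scenarios.

Our bounds do not match for deterministic transitions, where the asymptotic free fraction lies between $1/2$ and $3/4$. The exact additive term for finite $B$ is also open. Horizons that grow with $1/\varepsilon$ are not covered.

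## A Proof of Lemma 1

We use downward induction on $i$. For $i=H$ the target is $\mathbb EY$, and a median of means suffices.

Let $i<H$, $s\in\mathcal S_i$ and $\ell\ge0$. By the induction hypothesis, we can estimate $Q^\star(s,a)$ to within $2^{-\ell}$ at every point of the $2^{-\ell}$-net, with total failure probability at most $4^{-\ell}$. Let $\hat V_\ell(s)$ be the largest estimate, clipped to $[0,H]$. Uniformly in $s$,

$$\mathbb E\big(\hat V_\ell(s)-V^\star(s)\big)^2\le(4+H^2)4^{-\ell}.$$

Computing it takes at most $C(\ell+1)^C2^{\rho_i\ell}$ calls, because $\rho_{i+1}+D=\rho_i$.

Put $Z_0=Y+g\hat V_0(S)$ and $Z_\ell=g(\hat V_\ell(S)-\hat V_{\ell-1}(S))$ for $\ell\ge1$. Then $\mathbb EZ_\ell^2\le C4^{-\ell}$. For each $\ell\le j$, average $(j+1)4^{j-\ell}$ fresh copies of $Z_\ell$, and add the averages.

The expectations telescope, so the bias is at most $C2^{-j}$. The variance is at most $C4^{-j}$. Since $\rho_i\ge2$, the cost is at most $C(j+1)^C2^{\rho_ij}$. Take $2^{-j}$ to be a small constant multiple of $\varepsilon$. By Chebyshev's inequality the error is at most $\varepsilon$ with probability at least $3/4$. The median of $O(\log(2/\delta))$ repetitions proves the lemma. ∎

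## B Proof of Theorem 1

**Step 1: hidden cubes.** For $k\in\mathbb Z$ let $r_k=\exp(-q^{-k})$, so that $r_{k-w}=r_k^{\,q^w}$. Choose $k_0\ge1$ such that $r_{k-1}\ge6r_k$ for all $k\ge k_0$.

For each layer $0\le i<H$ we define closed cubes $P_{i,k}$ of side $r_k$. For $k<k_0$, put $P_{i,k}=[0,r_k]^d$. For $k\ge k_0$, place inside $P_{i,k-W_i}$ a grid of

$$J_{i,k}=\lfloor r_{k-W_i}/(3r_k)\rfloor^d\ge6^{-d}\,r_k^{-d(1-q^{W_i})}\tag{2}$$

cubes of side $3r_k$ with disjoint interiors. Select one by a uniform index $U_{i,k}$, and let $P_{i,k}$ be its central cube of side $r_k$. All indices are independent. Let $\mathcal F_k$ be the $\sigma$-field generated by the $U_{i,k'}$ with $k'<k$.

For $k\ge k_0$, define

$$\psi_{i,k}(a)=\big(1-\operatorname{dist}_\infty(a,P_{i,k})/r_k\big)_+,\qquad A_k=\min(L,\tfrac14)\,2^{-k}r_k^\beta .$$

The function $\psi_{i,k}$ equals $1$ on $P_{i,k}$ and vanishes outside the interior of the selected grid cube. For fixed $a$,

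$$\mathbb P(\psi_{i,k}(a)>0\mid\mathcal F_k)\le1/J_{i,k},\tag{3}$$

and these events are conditionally independent across layers. Below, sums over $k$ start at $k_0$.

**Step 2: the MDP.** A state in layer $i<H$ is a tuple $(a_0,\dots,a_{i-1};z_i)$ with $z_i\in\mathbb Z/W_i\mathbb Z$. For $i\le H-2$, playing $a_i$ gives reward $0$ and appends $a_i$ to the state. The next residue $z_{i+1}$ is uniform among the $B_i$ residues modulo $W_{i+1}$ that reduce to $z_i$. The last action ends the episode with a Bernoulli reward of mean

$$\mu=\frac12+\sum_{k\equiv z_{H-1}\ (\mathrm{mod}\ W_{H-1})}A_k\prod_{l=0}^{H-1}\psi_{l,k}(a_l)\ \in[\tfrac12,\tfrac34].\tag{4}$$

We claim that in layer $i$,

$$Q^\star(s,a_i)=\gamma^{H-1-i}\Big[\frac12+\frac{W_i}{W_{H-1}}\sum_{k\equiv z_i\ (\mathrm{mod}\ W_i)}A_k\prod_{l\le i}\psi_{l,k}(a_l)\Big].\tag{5}$$

For $i=H-1$ this is (4). Suppose it holds in layer $i$. The cubes $P_{i,k}$ with $k\equiv z_i\pmod{W_i}$ are nested and compact, so they share a point. Maximizing over $a_i$ therefore replaces every factor $\psi_{i,k}(a_i)$ by $1$. Averaging over the $B_{i-1}$ values of $z_i$ and multiplying by $\gamma$ gives (5) in layer $i-1$.

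We have
$$|\psi_{i,k}(a)-\psi_{i,k}(a')|\le\min(1,\|a-a'\|_2/r_k)\le r_k^{-\beta}\|a-a'\|_2^\beta.$$
Since $\sum_kA_kr_k^{-\beta}\le L$, formula (5) gives Assumption 1. At the root it also gives

$$\psi_{0,k}(a)=0\quad\Longrightarrow\quad V^\star(s_0)-Q^\star(s_0,a)\ge g_k:=\gamma^{H-1}A_k/W_{H-1}.\tag{6}$$

**Step 3: change of measure.** Fix $k\ge k_0$ and run the planner with budget $n_k=\lfloor r_k^{-\beta\xi}\rfloor$. Let $\mathbf P$ be the law of its transcript and output in $\mathcal M$. Let $\mathbf P_k$ be that law when the terms of index at least $k$ are deleted from (4), and call the resulting mean $\mu_k$. The law $\mathbf P_k$ is $\mathcal F_k$-measurable.

Fix any call in the last decision layer. Apply Minkowski's inequality, then (3) after conditioning on each $\mathcal F_{k'}$, and then (2):

$$\mathbb E\big[(\mu-\mu_k)^2\mid\mathcal F_k\big]^{1/2}\le\sum_{k'\ge k}A_{k'}\prod_iJ_{i,k'}^{-1/2}\le C\sum_{k'\ge k}2^{-k'}r_{k'}^{\beta\xi/2}\le C2^{-k}r_k^{\beta\xi/2}.$$

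The Kullback–Leibler divergence of this call is at most $(\mu-\mu_k)^2/(\mu(1-\mu))\le6(\mu-\mu_k)^2$. Calls in other layers have divergence zero.

Given $\mathcal F_k$, the calls made under $\mathbf P_k$ are independent of the remaining indices. The chain rule and Fubini's theorem therefore give

$$\mathbb E\,\mathrm{KL}(\mathbf P_k\|\mathbf P)\le Cn_k4^{-k}r_k^{\beta\xi}\le C4^{-k}.$$

The same independence and (3) give $\mathbb E\,\mathbf P_k(\psi_{0,k}(\hat a_{n_k})>0)\le1/J_{0,k}$. By the inequalities of Pinsker and Jensen,

$$\mathbb E\,\mathbf P\big(\psi_{0,k}(\hat a_{n_k})>0\big)\le1/J_{0,k}+C2^{-k}.$$

**Step 4: all accuracies.** The right side is summable in $k$. Hence $\mathbf P(\psi_{0,k}(\hat a_{n_k})>0)\to0$ for almost every $\mathcal M$. By (6), for all large $k$ we have $N_{\mathcal M}(\varepsilon,\delta)>n_k$ whenever $\varepsilon<g_k$.

Every small $\varepsilon$ lies in some interval $[g_{k+1},g_k)$, and there

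$$\frac{\log N_{\mathcal M}(\varepsilon,\delta)}{\log(1/\varepsilon)}\ge\frac{\ln n_k}{\ln(1/g_{k+1})}=\frac{\beta\xi q^{-k}+O(1)}{\beta q^{-k-1}+O(k)}\longrightarrow q\xi .$$

Taking $\varepsilon=g_k/2$ gives the statement about the limit superior. ∎

## C Proof of Theorem 2

Write $\rho=\rho_h$. For a random prefix policy $\pi$, let $v_t=\mathbb P(\Delta(\pi)\le\varepsilon_t)$. This sequence is nonincreasing, and $v_t=1$ for $t\le0$.

**Step 1: good policies are not too rare.** Telescoping the Bellman equation gives

$$\Delta(\pi)=\sum_{i<h}\gamma^i\,\mathbb E_\pi\big[V^\star(s_i)-Q^\star(s_i,\pi(s_i))\big].$$

So $\Delta(\pi)\le\varepsilon_t$ if $\pi$ is $2^{-t}$-optimal at every state it can reach. Expose $\pi$ one layer at a time. The reachable states of layer $i$ are determined by the earlier layers, and there are at most $B^i$ of them. By (1),

$$v_t\ge(c2^{-tD})^{\nu_h}.\tag{7}$$

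**Step 2: counting accuracies.** Put $\Phi_t=\rho t+\log_2v_t$. Let $\mathcal T$ be the set of $t\ge1$ with $\Phi_t\ge\Phi_j$ for all $0\le j\le t$.

We have $\Phi_0=0$ and $\Phi_t-\Phi_{t-1}\le\rho$. So the running maximum of $\Phi$ increases only at elements of $\mathcal T$, and by at most $\rho$ each time. With (7),

$$\rho\,|\mathcal T\cap[1,T]|\ge\Phi_T\ge(\rho-D\nu_h)T-C.$$

This is the stated count. Moreover, each $t\in\mathcal T$ satisfies

$$v_t/v_j\ge2^{-\rho(t-j)}\qquad\text{for all integers }j\le t.\tag{8}$$

For negative $j$, this follows from the case $j=0$.

**Step 3: run $t$ succeeds when $t\in\mathcal T$.** Extend the initial list to an infinite i.i.d. sequence $\pi_1,\pi_2,\dots$. Let $I$ be the first index with $\Delta(\pi_I)\le\varepsilon_t$. For $0\le j\le t$, let $X_j$ count the indices $i\le I$ with $\Delta(\pi_i)\le\varepsilon_{j-3}$. In particular $X_0=I$.

The variable $X_j$ is geometric with parameter $v_t/v_{j-3}$. By (8),

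$$\mathbb P(X_j>K_{t,j})\le\exp\big(-K_{t,j}2^{-\rho(t-j+3)}\big)\le\frac{\delta}{2(t+1)}.$$

So, with probability at least $1-3\delta/4$, all $X_j\le K_{t,j}$ and all estimates in run $t$ are accurate. We work on this event, on which $\pi_I$ is in the initial list.

Suppose $\pi_I$ enters round $j$. Its estimate is at least $V^\star(s_0)-2\varepsilon_j$, and no estimate exceeds $V^\star(s_0)+\varepsilon_j$. So it is not discarded. Every policy that is not discarded has estimate at least $V^\star(s_0)-5\varepsilon_j$, and hence gap at most $6\varepsilon_j\le\varepsilon_{j-3}$. The position of $\pi_I$ among these policies is therefore at most $X_j\le K_{t,j}$, so it also survives the cap. By induction, $\Delta(\pi^{(t)})\le6\varepsilon_t$.

**Step 4: output and cost.** If $T\ge t$, the final comparison loses at most $2\varepsilon_T$, except with probability $\delta/4$. The output is then $8\varepsilon_t$-optimal with probability at least $1-\delta$.

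By Lemma 1, round $j$ of run $t$ uses at most

$$K_{t,j-1}\cdot Cj^C2^{\rho j}\log(8tK_{t,j-1}/\delta)\le Ct^C2^{\rho t}\log^2(2/\delta)$$

calls. Summing, the whole algorithm uses at most $CT^C2^{\rho T}\log^2(2/\delta)$ calls. Every budget $n\ge Ct^C2^{\rho t}\log^2(2/\delta)$ therefore gives $T\ge t$. Since $\mathcal T$ is infinite, $\kappa(\mathfrak M_B)\le\rho_h$. ∎

## D Proof of Theorem 3

Put $G=H-1$ and $\chi=2+D+(1-\eta)GD$. Fix $x\in\mathcal S_1$. For a sequence $b$ of $i\le G$ actions, let $f_x(b)$ be the expected return from $x$ when $b$ is played and followed by optimal play. Its *loss* is $V^\star(x)-f_x(b)$.

Appending a $u$-optimal action increases the loss by at most $u$. By Lemma 1, $f_x(b)$ can be estimated to within $\zeta$ with $\tilde O(\zeta^{-2-(G-i)D})$ calls.

A *path* is a sequence of length $G$. Call $x$ *$\zeta$-sparse* if a uniform path has loss at most $(2H+2)\zeta$ with probability at most $\zeta^{(1-\eta)GD}$. We give two procedures that output lists of paths.

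**Step 1: Sample$(\varepsilon)$.** List $\lceil\varepsilon^{-(1-\eta)GD}\rceil$ uniform paths. If $x$ is not $\varepsilon$-sparse, then with probability at least $1/2$ one of them has loss at most $(2H+2)\varepsilon$.

**Step 2: Prune$(\zeta,\varepsilon)$.** Here $\zeta=\varepsilon^\theta$, where

$$\frac\eta{1-\eta}\le\theta\le\frac{1-2\eta}{1-\eta}.\tag{9}$$

Consider a random tree of action sequences. Each node has $K\le C\varepsilon^{-D}$ children, obtained by appending one fresh uniform action from each $\varepsilon$-cell.

First compute an estimate $\hat V$ of $V^\star(x)$ to within $\zeta$, and retain the root. Then, level by level, estimate $f_x$ to within $\zeta$ at each child of a retained node. Retain the child if its estimate is at least $\hat V-(H+1)\zeta$. Output the retained paths.

The full tree has polynomially many nodes in $1/\varepsilon$. At a logarithmic cost, all estimates are therefore accurate with probability at least $3/4$. On that event:

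- The path that always takes the best child has loss at most $G\varepsilon\le G\zeta$, and it is retained.
- Every retained node has loss at most $(H+3)\zeta$.

Let $p_i$ be the probability that a uniform sequence of length $i$ has loss at most $(H+3)\zeta$. The cells have equal volume, so the expected number of such nodes at depth $i$ of the full tree is $K^ip_i$.

Suppose $x$ is $\zeta$-sparse. Extending such a sequence by $\zeta$-optimal actions gives a path of loss at most $(2H+2)\zeta$. By (1), $p_i(c\zeta^D)^{G-i}\le\zeta^{(1-\eta)GD}$. Since also $p_i\le1$,

$$p_i\le C\zeta^{D(i-\eta G)_+}.$$

On the event of accuracy, the number of calls is thus bounded by a function of the tree whose expectation is at most

$$\sum_{i=0}^GK^{i+1}p_i\,\tilde O\big(\zeta^{-2-(G-i)D}\big)\le\sum_{i=0}^G\tilde O\big(\varepsilon^{-2-D-De(i)}\big),$$

where $e(i)=i+\theta(G-i)-\theta(i-\eta G)_+$. The function $e$ increases on $[0,\eta G]$ and is affine on $[\eta G,G]$. By (9),

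$$\max_ie(i)\le G\max\{\eta+\theta(1-\eta),\ 1-\theta(1-\eta)\}\le(1-\eta)G.$$

So the expectation is at most a known bound of order $\tilde O(\varepsilon^{-\chi})$. We abort with an empty list if the calls would exceed four times this bound.

The procedure then always has cost and list size $\tilde O(\varepsilon^{-\chi})$. By Markov's inequality, if $x$ is $\zeta$-sparse, it lists a path of loss at most $G\varepsilon$ with probability at least $1/2$.

**Step 3: each state spoils at most one accuracy per block.** Put $\zeta_j=\exp(-\lambda^j)$ for $j\ge0$, and group the indices into consecutive blocks of $m+1$. If $j'<j$ lie in one block, then $\zeta_{j'}=\zeta_j^\theta$ with $\theta\in[\lambda^{-m},\lambda^{-1}]$. By the hypothesis of the theorem, (9) holds.

Let Search$_j(x)$ run Sample$(\zeta_j)$, and also Prune$(\zeta_{j'},\zeta_j)$ for each earlier $j'$ in the block. It repeats this $\lceil\log_2(8m)\rceil$ times and merges the lists.

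Say that $x$ *spoils* $j$ if $j$ is the first index of its block at which $x$ is $\zeta_j$-sparse. If $x$ does not spoil $j$, then Step 1 or Step 2 applies. In that case Search$_j(x)$ lists a path of loss at most $(2H+2)\zeta_j$, with probability at least $1-1/(8m)$.

**Step 4: the planner.** Let $\bar j$ be the last index of the block containing $j$. *Stage $j$* does the following for each action $a$ in the $\zeta_{\bar j}$-net:

1. Make $\tilde O(\zeta_j^{-2})$ calls at $(s_0,a)$. Let $\hat r$ be a median-of-means estimate of the mean reward, and $\hat P$ the empirical law of the successor.
2. For each of the at most $m$ observed successors $x$, run Search$_j(x)$. Estimate the value of each listed path to within $\zeta_j$, and let $\hat V_j(x)$ be the largest estimate.
3. Set $\hat Q_j(a)=\hat r+\gamma\sum_x\hat P(x)\hat V_j(x)$.

Choose the logarithmic factors so that the following holds for all $a$ simultaneously, except with probability $2^{-j-4}$. The path estimates in item 2 are accurate, and $\hat r+\gamma\sum_x\hat P(x)V^\star(x)$ is within $\zeta_j$ of $Q^\star(s_0,a)$. With probability at least $7/8$ this holds in every stage, and then

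$$\hat Q_j(a)-2\zeta_j\le Q^\star(s_0,a)\qquad\text{for all }j\text{ and all net actions }a.\tag{10}$$

The planner runs stages $0,1,2,\dots$ while its budget lasts. It returns the action maximizing the left side of (10) over completed stages.

The net has at most $C\zeta_j^{-D\lambda^m}\le C\zeta_j^{-D/\eta}$ points. Completing stages $0,\dots,j$ thus takes at most $\tilde O(\zeta_j^{-(\chi+2+D/\eta)})$ calls.

Fix a block and let $a^\circ$ be the best action of its net. This action has at most $m$ successors, so some index $j$ of the block is spoiled by none of them. With probability at least $3/4$, the accuracy event above holds and all their searches at stage $j$ succeed. Then

$$\hat Q_j(a^\circ)-2\zeta_j\ge V^\star(s_0)-(2H+7)\zeta_j.$$

By (10), for any budget that completes stage $j$, the output is $(2H+7)\zeta_j$-optimal with probability at least $3/4$.

Every block contains such a $j$, so $\kappa(\mathfrak T_m)\le\chi+2+D/\eta$. Equivalently, $F(\mathfrak T_m)\ge\eta G-2/D-1/\eta$. Since $D\ge1$, the theorem follows. ∎

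## E Proof of Theorem 4

Theorem 1 with $q=e^{-\tau}$ shows that any class containing its instances satisfies

$$F\le\Lambda(1-q)+q\sum_{i<H}q^{W_i}\le\Lambda\tau+\sum_{i<H}e^{-\tau W_i}\qquad\text{for all }\tau>0.\tag{11}$$

The condition $D\nu_h<\rho_h$ of Theorem 2 is equivalent to $h+\nu_h<\Lambda$. Since $2\le H<\Lambda\le H+2$, it holds for $h=1$ and fails for $h\ge H$.

**Part 1.** Write $h=h^\star$. Theorem 2 gives $F\ge h$. By maximality of $h$,

$$\Lambda\le h+1+\nu_{h+1}\le h+2B^h\le\tfrac52B^h.$$

Apply (11) with $W_i=B^i$ and bound each of the first $h$ terms by $1$:

$$F\le h+\Lambda\tau+\sum_{j\ge0}e^{-\tau B^{h+j}}.$$

The choice $\tau=1/\Lambda$ gives $F\le h+1+\sum_{j\ge0}e^{-0.4\cdot2^j}<h+5/2$. If $u\le1/2$, the choice $\tau=B^{-h}\ln(1/u)$ gives $F\le h+u\ln(1/u)+2u$.

Finally, $B^{h-1}\le\nu_h\le H<\tfrac52B^h$. Hence $\log_BH-2\le h\le\log_BH+1$.

**Part 2.** Theorem 2 with $h=1$ gives $F(\mathfrak M_\infty)\ge1$. Inclusion of classes gives $F(\mathfrak M_\infty)\le F(\mathfrak M_B)$ for every finite $B$. For large $B$ we have $h^\star=1$ and $u=\Lambda/B\to0$. Part 1 then gives $F(\mathfrak M_\infty)\le1$.

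**Part 3.** Apply (11) with $W_i=m$ for $i\ge1$ and $\tau=\ln m/m$. This gives

$$F(\mathfrak T_m)\le H(1+\ln m)/m+2.$$

For the other direction, take $\eta=(\ln m-2\ln\ln m)/m$. Then

$$\lambda^m\le e^{m\eta/(1-2\eta)}=(1+o(1))\,m/\ln^2m,\qquad(1-\eta)/\eta=(1+o(1))\,m/\ln m.$$

So Theorem 3 applies for large $m$. When $H\ge m^2$, its correction $\eta+2+1/\eta$ is $o(\eta H)$.

**Part 4.** For $B=1$ we have $\nu_h=h$, so Theorem 2 applies with $h=\lfloor H/2\rfloor$. The first inequality of (11), with $W_i=1$ and $q=1/2$, gives $F\le\Lambda/2+H/4\le3H/4+1$. ∎
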